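# Oracle Inequalities and Minimax Bounds for Sparse Structural Parameters with Correlated Instruments

Claude

*Autonomous unpublished manuscript*

We study a linear structural equation with $K$ endogenous regressors, $L$ instruments and $n$ observations. The oracle inequality of Shi (2016) gives GMM-Lasso a stochastic $l_1$ error of order $\psi\sqrt{L\log(KL)/n}$, where $\psi$ is the number of large coefficients divided by a squared compatibility constant. Under the same conditions, a smaller penalty chosen according to $\psi$ gives $\sqrt{\psi L/n}$, and no estimator does uniformly better. We then determine how the rate depends on the eigenvalues $\omega_1\ge\dots\ge\omega_L$ of the instruments' second-moment matrix. Under a tail condition on the sample moments, and above an explicit sample size, a convex bias-corrected estimator has stochastic error of order

$$\sqrt{\frac{\psi}{n}\sum_{j\le r}\omega_j}\;+\;\frac{\psi}{n}\sqrt{\log K\sum_{j\le L}\omega_j^2}.$$

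Here $r$ is an explicit effective dimension, of order $\min\{L,\psi\log K\}$ under the usual normalization. The first stage need not be sparse, and $K$ and $L$ may exceed $n$. In exactly sparse Gaussian models we prove a matching lower bound for every nonsingular instrument covariance matrix, provided that $\psi$, suitably normalized, exceeds a multiple of $\log\log K$ and that $r\le K^{9/10}$.

**Keywords** Correlated instruments; Endogeneity; GMM; Minimax rate; Oracle inequality.

**JEL Classification** C13; C26; C55.

## 1. INTRODUCTION

A model with many endogenous variables calls for many instruments, and these tend to move together. In a demand system, the cost shifters of different products respond to the same input prices. In a household survey, instruments are often interactions of a few basic variables. The covariance matrix of the instruments then has eigenvalues of very different sizes. This article asks how accurately a sparse structural parameter can be estimated in that situation.

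Caner (2009) introduced Lasso-type penalties to the generalized method of moments (GMM). Our starting point is Theorem 10 of Shi (2016), an oracle inequality for GMM-Lasso. It allows approximate sparsity, a dense first stage, arbitrary dependence among the instruments, and irrelevant regressors that are not instrumented at all. Apart from an approximation error, it gives the $l_1$ rate $\psi\sqrt{L\log(KL)/n}$. It requires $K\le L$ and $\psi^2L\log L=o(n)$.

Other results measure identification differently. Caner and Kock (2018) obtain the rate $s\sqrt{\log L/n}$ for $s$ nonzero coefficients. Their restricted eigenvalue condition requires the squared covariances of each regressor with the instruments to sum to order $L$, whereas Shi keeps that sum bounded. Gautier et al. (2018), Belloni et al. (2018) and Belloni et al. (2022) constrain the largest sample moment. Under Shi's compatibility condition their sensitivity bounds yield $\sqrt{\psi L\log L/n}$, the best earlier rate that we know for this setting (see Remark 7). The two-stage methods of Zhu (2018) and Gold et al. (2020) need an exactly or approximately sparse first stage.

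A second literature removes the bias caused by many instruments. Sample splitting goes back to Angrist and Krueger (1995), and Mikusheva and Sun (2022) characterize weak identification of a low-dimensional parameter with many instruments. Schur et al. (2026) combine splitting with an $l_1$ penalty for a fixed number of regressors. Related corrections appear in sparse regression with measurement error (Belloni et al., 2017; Datta and Zou, 2017; Rudelson and Zhou, 2017).

This article makes three contributions.

First, Theorem 6 sharpens the oracle inequality of GMM-Lasso itself. Under Shi's regularity conditions and with a suitable penalty, the rate becomes $\sqrt{\psi L/n}$, and $n$ need only exceed a multiple of $\psi L\log(KL)$.

Second, a tail condition on linear combinations of the moments lets us replace $L$ by a partial sum of eigenvalues, that is, a Ky Fan norm. This improves the rates above by powers of $n$ in examples. The bound for GMM-Lasso retains a bias term. Our main result, Theorem 8, removes that term with a convex estimator. For sub-Gaussian instruments with a nondegenerate covariance matrix, a version of the estimator needs neither $\psi$ nor the eigenvalues.

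Third, Theorem 11 shows that the resulting rate is minimax for each instrument covariance matrix separately, in the range of $\psi$ given in the abstract. It also shows that a sample size of order $\psi\omega_1\log K$ is necessary. To our knowledge, the Ky Fan rate and its optimality are new.

Section 2 defines the estimators. Section 3 states the conditions and results, and Section 4 works through two examples. Proofs are in the Appendix.

## 2. SETTING AND ESTIMATION

We observe $n$ i.i.d. copies of $(y_i,x_i,z_i)\in\mathbb R\times\mathbb R^K\times\mathbb R^L$ that satisfy

$$y_i=x_i'\beta^0+\epsilon_i,\qquad \mathbb E[z_i\epsilon_i]=0,\qquad \max_k\mathbb E[x_{ik}^2]\le1.$$

The dimensions and the distribution may change with $n$. We take $n$ even and $K\ge3$, and write $\ell:=\log K$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry. We abbreviate "with probability approaching one" to w.p.a.1.

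Let $\Sigma:=\mathbb E[z_ix_i']$, with columns $\Sigma_k$. Define

$$\widehat\Sigma:=\frac1n\sum_iz_ix_i',\qquad \widehat g(\beta):=\frac1n\sum_iz_i(y_i-x_i'\beta).$$

For a weighting matrix $W$ and a penalty $\rho>0$, GMM-Lasso is

$$\widehat\beta^{\rm L}_\rho\in\arg\min_\beta\ \widehat g(\beta)'W\widehat g(\beta)+\rho\|\beta\|_1. \tag{1}$$

The criterion in (1) pairs each observation with itself, which creates a bias. To avoid this, split the sample into two halves and let $\widehat\Sigma^{(h)}$ and $\widehat g^{(h)}$ be the averages over half $h=1,2$. Put

$$\widehat G:=\tfrac12\big(\widehat\Sigma^{(1)\prime}\widehat\Sigma^{(2)}+\widehat\Sigma^{(2)\prime}\widehat\Sigma^{(1)}\big),\qquad U(\beta):=\tfrac12\big(\widehat\Sigma^{(1)\prime}\widehat g^{(2)}(\beta)+\widehat\Sigma^{(2)\prime}\widehat g^{(1)}(\beta)\big).$$

Then $U(\beta)=U(\beta^0)-\widehat G(\beta-\beta^0)$. The matrix $\widehat G$ may be indefinite. As in Datta and Zou (2017), let $\widetilde G$ minimize $\|G-\widehat G\|_\infty$ over positive semidefinite $G$.

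For $\tau>0$ we measure the score $U$ by the norm

$$N_\tau(v):=\min_{w\in\mathbb R^K}\Big\{\sqrt\tau\|w\|+\tau\|v-\widetilde G^{1/2}w\|_\infty\Big\}=\max\Big\{\delta'v:\ \|\widetilde G^{1/2}\delta\|\le\sqrt\tau,\ \|\delta\|_1\le\tau\Big\}. \tag{2}$$

To obtain the second expression, write the sup-norm as a maximum over an $l_1$ ball and apply the minimax theorem. The *corrected estimator* is

$$\widehat\beta_\tau\in\arg\min_\beta\ \|\beta\|_1+5N_\tau(U(\beta)). \tag{3}$$

Given a finite set $\mathcal T$ and critical values $\nu_\tau$, its constrained version is

$$\check\beta\in\arg\min\big\{\|\beta\|_1:\ N_\tau(U(\beta))\le\nu_\tau\ \text{ for all }\tau\in\mathcal T\big\}. \tag{4}$$

Computing $\widetilde G$ is a semidefinite program, and (3) and (4) are second-order cone programs.

The norm (2) combines the Euclidean loss of the square-root Lasso (Belloni et al., 2011) with the sup-norm of the Dantzig selector (Candès and Tao, 2007). As in Petersen and Jung (2020), the unsquared loss in (3) makes tuning independent of the noise level.

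## 3. THEORETICAL ANALYSIS

### 3.1. Sparsity and Relevance of Instruments

For $S\subseteq\{1,\dots,K\}$, let $\delta_S$ agree with $\delta$ on $S$ and vanish elsewhere. Define

$$t_S:=\|\beta^0_{S^c}\|_1,\qquad \psi(S):=\sup\left\{\frac{\|\delta_S\|_1^2}{\|\Sigma\delta\|^2}:\ \delta\ne0,\ \|\delta_{S^c}\|_1\le3\|\delta_S\|_1\right\},$$

with $\psi(\emptyset):=0$. The first quantity is the approximation error of the model $S$. The second is exactly Shi's $|S|/\phi_1^2(S)$, where $\phi_1$ is the compatibility constant (Bühlmann and van de Geer, 2011). We need it only at the set $S$ at which a bound is evaluated, so columns of $\Sigma$ outside $S$ may be zero or collinear.

Let $D>0$ be an upper bound for $\max_k\|\Sigma_k\|^2$. Taking $\delta$ to be a coordinate vector shows that $\psi(S)\ge1/D$ for nonempty $S$.

### 3.2. Regularity Conditions

Write $\xi:=\widehat g(\beta^0)$ and $\Delta:=\widehat\Sigma-\Sigma$, with half-sample versions $\xi^{(h)}$ and $\Delta^{(h)}$. A subscript $k$ denotes a column. Let $\lambda:=\sqrt{L\log(KL)/n}$. We use two alternative assumptions.

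**Assumption 1.** There are constants $C_0$ and $C_1$ such that:

- (a) $\max_l\mathbb E[z_{il}^2\epsilon_i^2]\le C_0^2$;
- (b) $\max_k\|\Delta_k\|\le C_0\lambda$ w.p.a.1;
- (c) the eigenvalues of the possibly random symmetric matrix $W$ lie in $[1/C_1,C_1]$ w.p.a.1.

**Remark 2.** Assumptions 1, 5 and 7 of Shi (2016) imply Assumption 1. Parts (a) and (c) are immediate. For (b), the moderate deviation theorem quoted as his Lemma 14 shows that each self-normalized sum of $z_{il}x_{ik}-\Sigma_{lk}$ exceeds $2\sqrt{\log(KL)}$ in absolute value with probability $O((KL)^{-2})$. A union bound and his Assumption 7(c) then bound $\|\Delta\|_\infty$ by a constant times $\sqrt{\log(KL)/n}$ w.p.a.1.

**Assumption 3.** There are a nonzero matrix $\Omega\succeq\mathbb E[z_iz_i']$ and constants $\sigma>0$ and $\kappa\ge1$ such that each of the vectors $\zeta_0^{(h)}:=\sqrt n\,\xi^{(h)}/(\kappa\sigma)$ and $\zeta_k^{(h)}:=\sqrt n\,\Delta_k^{(h)}/\kappa$, $1\le k\le K$, satisfies

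$$\mathbb P\big(|v'\zeta|>\sqrt{a\,v'\Omega v}\big)\le2e^{-a}\quad\text{for all }v\in\mathbb R^L \tag{5}$$

at every level $1\le a\le3\ell$.

**Remark 4.** Assumption 3 permits heteroskedasticity and does not restrict the eigenvalues of $\Omega$. Take $\Omega=\mathbb E[z_iz_i']$ and normalize $v'\Omega v=1$. Either of the following conditions is then sufficient.

- The variables $v'z_i$, $x_{ik}$ and $\epsilon_i/\sigma$ are uniformly sub-Gaussian, and $\ell\le n$. This follows from Bernstein's inequality.
- The products $v'z_ix_{ik}$ and $v'z_i\epsilon_i/\sigma$ have uniformly bounded $q$th moments for some $q>2$, and $K^3\le n^{q/2-1}$. This follows from the Fuk–Nagaev inequality. For $K\le n$, eight moments of these products are enough.

From now on, $c$ and $C$ are positive constants that depend only on $\kappa$ and may change between occurrences.

Let $\omega_1\ge\dots\ge\omega_L$ be the eigenvalues of $\Omega$. Set $\omega_{L+1}:=0$, $T:=\sum_j\omega_j$ and $F:=(\sum_j\omega_j^2)^{1/2}$. The *effective dimension* $r(\tau)$ is the smallest $r\in\{1,\dots,L\}$ such that

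$$r=L\quad\text{or}\quad r\ge\ell\max\{1,\ \tau(D\wedge\omega_{r+1})\}.$$

If $D\le\omega_L$ and $\tau\ge1/D$, it is simply $L\wedge\lceil\tau D\ell\rceil$. Define

$$\Lambda_\tau:=\sum_{j\le r(\tau)}\omega_j,\qquad R(\tau):=\sqrt{\frac{\tau\Lambda_\tau}{n}}+\frac{\tau F\sqrt\ell}{n}. \tag{6}$$

Because $r(\tau)$ is nondecreasing and $r(2\tau)\le2r(\tau)$, the function $R$ is increasing and $R(2\tau)\le2R(\tau)$. For $r=r(\tau)$, the inequality $r\omega_{r+1}\le\Lambda_\tau$ also gives

$$\ell\,\omega_{r+1}\le\Lambda_\tau,\qquad \tau\ell\,\omega_{r+1}(D\wedge\omega_{r+1})\le\Lambda_\tau. \tag{7}$$

### 3.3. Main Results

The next lemma divides the sampling error into two parts. The part along the leading eigenvectors of $\Omega$ is bounded in Euclidean norm. The remainder has small inner products with all columns of $\Sigma$. Dalalyan et al. (2017) split regression noise in a similar way, along a subspace spanned by covariates.

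**Lemma 5.** *Let Assumption 3 hold and let $u\ge1$. There is an event $\mathcal E_u$, of probability at least $1-C(e^{-u}+K^{-1/2}\log 2L)$, on which the following holds. For every $\tau>0$ there is an orthogonal projection $P$, with $P^\perp:=I-P$, such that for all $k$ and $h$:*

*(a)* $\|P\Delta_k^{(h)}\|^2\le C(\Lambda_\tau+\omega_1\ell)/n$ *and* $\|P\xi^{(h)}\|^2\le C\sigma^2u\Lambda_\tau/n$;

*(b)* $\|\Sigma'P^\perp\Delta^{(h)}\|_\infty\vee\sigma^{-1}\|\Sigma'P^\perp\xi^{(h)}\|_\infty\le C\sqrt{\Lambda_\tau/(\tau n)}$;

*(c)* $\|P^\perp\Delta_k^{(h)}\|^2\vee\sigma^{-2}\|P^\perp\xi^{(h)}\|^2\le CT/n$;

*(d)* $\|\Delta^{(1)\prime}\Delta^{(2)}\|_\infty\le C(F\sqrt\ell+\omega_1\ell)/n$ *and* $\|\Delta^{(h)\prime}\xi^{(3-h)}\|_\infty\le C\sigma F\sqrt{u\ell}/n$.

The projection is used only in the proofs. We begin with GMM-Lasso, and write $d_n(\delta):=\delta'\widehat\Sigma'W\widehat\Sigma\delta$.

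**Theorem 6.** *Let $\widehat\delta:=\widehat\beta^{\rm L}_\rho-\beta^0$.*

*(a) Under Assumption 1, w.p.a.1, for all $\rho>0$ and all $S$ with $16C_0^2\lambda^2\psi(S)\le1$,*

$$d_n(\widehat\delta)+\rho\|\widehat\delta\|_1\le8\rho\,t_S+16C_1\rho^2\psi(S)+8C_1\|\xi\|^2, \tag{8}$$

*and $\mathbb E\|\xi\|^2\le C_0^2L/n$. If such an $S$ is nonempty and $\rho\asymp\sqrt{L/(n\psi(S))}$, then*

$$\|\widehat\delta\|_1\le8t_S+O_p\big(\sqrt{\psi(S)L/n}\big).$$

*(b) Let Assumption 3 hold and let $W=I$. On $\mathcal E_u$, whenever*

$$\tau(T+\omega_1\ell)\le cn\quad\text{and}\quad\rho\ge C\sigma\sqrt u\Big(\sqrt{\frac{\Lambda_\tau}{\tau n}}+\frac Tn\Big),$$

*we have*

$$d_n(\widehat\delta)+\rho\|\widehat\delta\|_1\le8\rho\min_{S:\,\psi(S)\le\tau}t_S+17\rho^2\tau.$$

**Remark 7.** Part (a) contains Shi's Theorem 10, up to constants, whenever his set of large coefficients is nonempty. His penalty is at least of order $\lambda$ and his $D$ is bounded, so $\rho^2\psi(S)$ dominates $\|\xi\|^2$ w.p.a.1. The gain comes from allowing smaller penalties, by an argument of the kind used for bounded noise in compressed sensing (Candès et al., 2006).

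The sup-norm methods cited in Section 1 have error of order $\sqrt{\log L/n}$ divided by the minimum of $\|\Sigma\delta\|_\infty/\|\delta\|_1$ over a cone. Compatibility bounds this minimum below by $1/(4\sqrt{L\psi(S)})$, which gives the rate quoted there. Part (a) improves that rate by a logarithmic factor. Under the restricted eigenvalue condition of Caner and Kock (2018) we have $\psi(S)=O(s/L)$, and part (a) gives $\sqrt{s/n}$ in place of $s\sqrt{\log L/n}$.

With the smallest permitted penalty, part (b) gives a stochastic error of order $\sqrt{\tau\Lambda_\tau/n}+\tau T/n$. The second term bounds the many-instrument bias. The corrected estimator removes the trace $T$ from both the rate and the sample size condition.

**Theorem 8.** *Let Assumption 3 hold. There are constants $c_2\in(0,1]$ and $C_2$, depending only on $\kappa$, with the following property. Call $\tau>0$ admissible if*

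$$R(\tau)+\tau\omega_1\ell/n\le c_2. \tag{9}$$

*On $\mathcal E_u$ the following statements hold.*

*(a) For every admissible $\tau$,*

$$\|\widehat\beta_\tau-\beta^0\|_1\ \vee\ \sqrt\tau\,\|\Sigma(\widehat\beta_\tau-\beta^0)\|\ \le\ 4\min_{S:\,\psi(S)\le\tau}t_S+20C_2\sigma\sqrt u\,R(\tau).$$

*(b) Suppose that every $\tau\in\mathcal T$ is admissible and that $\nu_\tau\ge C_2\sigma\sqrt u\,R(\tau)$. Both $\mathcal T$ and $\nu_\tau$ may depend on the data. Then (4) is feasible and*

$$\|\check\beta-\beta^0\|_1\le\min_{\tau\in\mathcal T}\ \min_{S:\,\psi(S)\le\tau}\ (4t_S+16\nu_\tau).$$

**Remark 9.** Theorem 8 does not require $K\le L$ or $L\le n$. Sup-norm methods may still have better bounds in particular designs where a few instruments are individually strong. Their constraint can be added to (4), since part (b) survives any additional constraint that $\beta^0$ satisfies.

Estimator (3) needs a bound on $\psi(S)$ but no knowledge of $\Omega$ or $\sigma$. Estimator (4) can dispense with both $\psi(S)$ and $\Omega$. Let $\widehat\Omega:=n^{-1}\sum_iz_iz_i'$, with ordered eigenvalues $\widehat\omega_j$ and half-sample versions $\widehat\Omega^{(h)}$. Put $\widehat F^2:=\operatorname{tr}(\widehat\Omega^{(1)}\widehat\Omega^{(2)})$ and

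$$\widehat R(\tau):=\Big(\frac\tau n\sum_{j\le L\wedge\lceil\tau D\ell\rceil}\widehat\omega_j\Big)^{1/2}+\frac{\tau\widehat F\sqrt\ell}{n}.$$

Let $\mathcal T$ consist of the points $\tau=2^j/D$, for integers $0\le j\le\log_2n$, at which $\widehat R(\tau)+\tau\widehat\omega_1\ell/n\le c_2/2$. Let $\nu_\tau:=2C_2\sigma\sqrt u\,\widehat R(\tau)$. These choices use only $u$ and the constants $\kappa$, $\sigma$ and $D$.

**Corollary 10.** *Let Assumption 3 hold with $\Omega=\mathbb E[z_iz_i']$. Suppose that $D\le\kappa\omega_L$ and that $\mathbb E\exp\{(v'z_i)^2/(\kappa^2v'\Omega v)\}\le2$ for all $v\ne0$. With probability at least $1-C(e^{-u}+K^{-1/2}\log2L+n^{-1}\log n)$,*

$$\|\check\beta-\beta^0\|_1\le\min_S\big\{4t_S+C\sigma\sqrt u\,R(\psi(S))\big\},$$

*where $S$ ranges over the nonempty sets with $R(\psi(S))+\psi(S)\omega_1\ell/n\le c$.*

### 3.4. Lower Bounds

Fix a positive definite $\Omega$ and positive numbers $\psi$, $D$ and $\sigma$. Let $\mathcal P$ be the class of models in Section 2 for which $(z_i,x_i,\epsilon_i)$ is centered Gaussian and

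$$\mathbb E[z_iz_i']=\Omega,\qquad\mathbb E[\epsilon_i^2]\le\sigma^2,\qquad\max_k\|\Sigma_k\|^2\le D,\qquad\psi(\operatorname{supp}\beta^0)\le\psi.$$

We call an error $\gamma$ *unavoidable* if every estimator $\bar\beta$ satisfies

$$\sup_{\mathcal P}\mathbb P(\|\bar\beta-\beta^0\|_1\ge\gamma)\ge1/8.$$

The estimator may use $\Omega$, $\psi$, $D$ and $\sigma$. In particular, it may weight the instruments in any way.

**Theorem 11.** *Suppose that $\psi\ge\max\{1/D,\ 2/\omega_1\}$.*

*(a) If $n\le\psi\omega_1\ell/20$, the error $\sigma/2$ is unavoidable.*

*(b) The error $\frac\sigma4\min\{1,\sqrt{\psi\omega_1/n}\}$ is unavoidable.*

*(c) If*

$$\psi\,(D\wedge\omega_L)\ge64\log(e\ell)\quad\text{and}\quad r(\psi)\le K^{9/10}, \tag{10}$$

*then the error $c_3\sigma\min\{1,R(\psi)\}$ is unavoidable, where $c_3>0$ is an absolute constant.*

Under (10), admissibility of $\psi$ implies $R(\psi)\le1$ and $\ell\le n$. By Remark 4, Assumption 3 then holds on $\mathcal P$ with an absolute $\kappa$. Theorems 8(a) and 11(c) therefore give the following.

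**Corollary 12.** *Consider a sequence of classes $\mathcal P$ for which (10) holds, $\psi$ is admissible and $\log2L=o(\sqrt K)$. The minimax $l_1$ rate is $\sigma R(\psi)$. That is, $\widehat\beta_\psi$ has error $O_p(\sigma R(\psi))$ uniformly over $\mathcal P$, and no estimator has error $o_p(\sigma R(\psi))$ uniformly over $\mathcal P$.*

## 4. EXAMPLES

We compare the bounds analytically in two Gaussian designs with $D=\sigma=1$, $\psi\ge2$ and an exactly sparse parameter.

### 4.1. Example 1: One Pervasive Factor

Let $\Omega=(I+\mathbf 1\mathbf 1')/2$, so that $\omega_1=(L+1)/2$. Let $K\le L$ diverge with $L\log L=o(n)$. The distributions used to prove Theorem 11(a) and (b) have unit-variance regressors and instruments, and $\mathbb E[\epsilon_i^2]\in[1/2,1]$. With $W=I$ they satisfy Shi's Assumptions 5 and 7.

Theorem 11(b) thus shows that the rate $\sqrt{\psi L/n}$ of Theorem 6(a) cannot be improved under those assumptions. Theorem 11(a) shows that its sample size condition has the right order when $\log K\asymp\log L$.

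The logarithm belongs in the required sample size, although it is absent from the rate. When $n$ is a large multiple of $\psi L\ell$, the error of $\widehat\beta_\psi$ is $O_p(\ell^{-1/2})$, provided $\log2L=o(\sqrt K)$. When $n\le\psi L\ell/40$, an error of $1/2$ is unavoidable.

### 4.2. Example 2: Slowly Decaying Eigenvalues

Let $\omega_j\asymp\sqrt{L/j}$ and $\psi\ell\le L$. Then $T\asymp L$, $F\asymp\sqrt{L\log L}$ and $\Lambda_\psi\asymp\sqrt{L\psi\ell}$. For $K=L\asymp n^{1/2}$ and $\psi\asymp n^{1/5}$, the bounds are as follows, with logarithms omitted.

| Bound | $l_1$ rate |
|---|---|
| Shi (2016) | $n^{-2/40}$ |
| Sup-norm methods, through compatibility | $n^{-6/40}$ |
| Formula (6) with every eigenvalue replaced by $\omega_1$ | $n^{-7/40}$ |
| Theorems 6(b) and 8 | $n^{-9/40}$ |
| Lower bound, Theorem 11(c) | $n^{-9/40}$ |

Here GMM-Lasso itself is optimal once its penalty is reduced. The third row shows that the largest eigenvalue alone does not determine the rate.

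Now take $K=L\asymp n^{6/5}$ and $\psi\asymp n^{1/10}$. Neither Shi's theorem nor Theorem 6 applies, and the bound $\sqrt{\psi L\log L/n}$ diverges. The corrected estimator attains the minimax rate, which is $n^{-1/8}$ up to logarithms.

## 5. CONCLUSION

In the range covered by Corollary 12, three norms of the instrument covariance matrix govern sparse structural estimation. A Ky Fan norm gives the leading sampling error. The Frobenius norm gives the cost of an unknown first stage. The operator norm sets a minimum sample size. A convex estimator attains the resulting rate, and its oracle inequality also covers approximate sparsity.

Our optimality statements concern the worst first stage for a given covariance matrix. We have not determined the exact rate for general $\Omega$ outside (10), and we have not calibrated the constants for use in small samples.

## APPENDIX: PROOFS

### A.1. Probabilistic Tools

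We use four published inequalities.

*Bernstein* (Vershynin, 2018, Theorem 2.8.2). If the $X_j$ are independent and centered with $\mathbb E\exp(|X_j|/B)\le2$, then for an absolute $c$,

$$\mathbb P\Big(\Big|\sum_ja_jX_j\Big|>Bt\Big)\le2\exp\big(-c\min\{t^2/\|a\|^2,\ t/\|a\|_\infty\}\big).$$

*Fuk–Nagaev* (Nagaev, 1979). If the $X_j$ are i.i.d. and centered, with variance at most one and $\mathbb E|X_j|^q\le M$ for some $q>2$, then

$$\mathbb P\Big(\Big|\sum_{j\le m}X_j\Big|>t\Big)\le2e^{-c_qt^2/m}+C_qMmt^{-q}.$$

*Gaussian concentration* (Boucheron et al., 2013, Theorem 5.6). For $g\sim N(0,I)$ and $H\succeq0$,

$$\mathbb P\big(\sqrt{g'Hg}>\sqrt{\operatorname{tr}H}+t\sqrt{\|H\|}\big)\le e^{-t^2/2}.$$

*Sample second moments* (Koltchinskii and Lounici, 2017, Theorem 9, with $t=n$). Let i.i.d. vectors have second-moment matrix $H$ and satisfy the sub-Gaussian condition of Corollary 10 relative to $H$. With probability at least $1-e^{-n}$, their sample second-moment matrix has norm at most $C(\|H\|+\operatorname{tr}H/n)$. The theorem assumes centered vectors, which can be arranged by attaching independent random signs.

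The next lemma adapts the Gaussian randomization of Hsu et al. (2012) to a tail bound that holds at a single level.

**Lemma 13.** *Let $\zeta$ satisfy (5) at one level $a\ge1$. For a fixed matrix $A$, put $H:=A\Omega A'$. Then*

$$\mathbb P\big(\|A\zeta\|^2>4\operatorname{tr}H+20a\|H\|\big)\le12e^{-a/2}.$$

*Proof.* Let $g\sim N(0,I)$ be independent of $\zeta$, and put $b:=\sqrt{\operatorname{tr}H}+\sqrt{5a\|H\|}$. Then $\mathbb P(g'Hg>b^2)\le e^{-5a/2}$. Integrating the normal density with $(t+x)^2\le2t^2+2x^2$ gives $1-\Phi(t)\ge e^{-t^2}/3$ for $t\ge0$.

Condition on a value of $\zeta$ with $\|A\zeta\|>\sqrt2\,b$. With probability at least $e^{-a/2}/3-e^{-5a/2}\ge e^{-a/2}/6$,

$$g'A\zeta\ge\sqrt{a/2}\,\|A\zeta\|>\sqrt a\,b\ge\sqrt{a\,g'Hg}.$$

Conditioning on $g$ instead, (5) with $v=A'g$ gives $\mathbb P(g'A\zeta>\sqrt{a\,g'Hg})\le2e^{-a}$. Hence $\mathbb P(\|A\zeta\|>\sqrt2\,b)\le12e^{-a/2}$. Finally, $2b^2\le4\operatorname{tr}H+20a\|H\|$. □

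We also need a standard form of Fano's inequality.

**Lemma 14.** *Let $J$ be uniform on $N\ge2$ points, and let the data have law $\mathbb P_J$. If $N^{-1}\sum_j\mathrm{KL}(\mathbb P_j\|\mathbb Q)\le\frac1{10}\log N$ for some law $\mathbb Q$, then any guess $\widehat J$ is wrong with probability at least $1/4$.*

*Proof.* Apply the inequality $\mathbb E_1f\le\mathrm{KL}+\log\mathbb E_0e^f$ to $f=1\{\widehat J=J\}\log N$. Under the reference law, the data are drawn from $\mathbb Q$ independently of $J$. This gives

$$\mathbb P(\widehat J=J)\le\frac1{10}+\frac{\log(2-1/N)}{\log N}\le\frac34.\qquad\square$$

### A.2. Proof of Lemma 5

For $0\le i\le\lceil\log_2L\rceil$, let $r_i$ be the largest $r\le L$ with $\sum_{j\le r}\omega_j\le2^i\omega_1$. Let $P_i$ project onto the first $r_i$ eigenvectors of $\Omega$, and write $\bar\omega_i:=\omega_{r_i+1}$. We define $\mathcal E_u$ by three groups of inequalities, over all $i$, $h$, $0\le k\le K$ and $1\le j\le K$.

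First, by Lemma 13 with $a=3\ell$, each of the following fails with probability at most $12K^{-3/2}$:

$$\|P_i\zeta_k^{(h)}\|^2\le(4\cdot2^i+60\ell)\omega_1,\quad\|P_i^\perp\zeta_k^{(h)}\|^2\le4T+60\ell\bar\omega_i,\quad\|\Omega^{1/2}\zeta_k^{(h)}\|^2\le4F^2+60\ell\omega_1^2. \tag{11}$$

Second, let $v=P_i^\perp\Sigma_j$. Then $v'\Omega v\le\bar\omega_i\|v\|^2$, and

$$\|v\|^2=\mathbb E[(v'z_1)x_{1j}]\le\sqrt{v'\Omega v}\le\sqrt{\bar\omega_i}\,\|v\|.$$

Thus $\|v\|^2\le D\wedge\bar\omega_i$. By (5), each of the following fails with probability at most $2K^{-3}$:

$$|\Sigma_j'P_i^\perp\zeta_k^{(h)}|^2\le3\ell\bar\omega_i(D\wedge\bar\omega_i),\qquad|\zeta_k^{(h)\prime}\zeta_j^{(3-h)}|^2\le3\ell\|\Omega^{1/2}\zeta_k^{(h)}\|^2. \tag{12}$$

For the last inequality we condition on half $h$.

Third, apply Lemma 13 to $\zeta_0^{(h)}$ at the levels $2(u+i)\wedge3\ell$ and $2u\wedge3\ell$. It gives

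$$\|P_i\zeta_0^{(h)}\|^2\le84u2^i\omega_1,\qquad\|\Omega^{1/2}\zeta_0^{(h)}\|^2\le44uF^2, \tag{13}$$

with failure probabilities at most $12(e^{-u-i}+K^{-3/2})$ and $12(e^{-u}+K^{-3/2})$. Summing over (11)–(13) yields the stated probability.

Given $\tau$, take the smallest $i$ with $\Lambda_\tau\le2^i\omega_1$ and set $P=P_i$. Then $r_i\ge r(\tau)$ and $2^i\omega_1\le2\Lambda_\tau$.

- Part (a) follows from the first inequalities in (11) and (13).
- Part (b) follows from the first inequality in (12) and from (7).
- Part (c) follows from the second inequality in (11), because $\ell\bar\omega_i\le\Lambda_\tau\le T$ by (7).
- Part (d) follows by combining the last inequality in (12) with the last inequalities in (11) and (13). □

### A.3. Proof of Theorem 6

Both oracle inequalities use the following form of the usual cone argument.

**Lemma 15.** *Let $\psi(S)\le\tau$ and $\delta=\beta-\beta^0$. If $\sqrt\tau\|\Sigma\delta\|\le A+\|\delta\|_1/4$ for some $A\ge0$, then*

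$$\|\delta\|_1\le2(\|\beta\|_1-\|\beta^0\|_1)+4t_S+4A.$$

*Proof.* If $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$, then $\|\delta_S\|_1\le\sqrt\tau\|\Sigma\delta\|$. Otherwise $\|\delta_S\|_1<\|\delta\|_1/4$. In both cases $\|\delta_S\|_1\le A+\|\delta\|_1/4$. The triangle inequality now gives

$$\|\beta\|_1-\|\beta^0\|_1\ge\|\delta\|_1-2\|\delta_S\|_1-2t_S\ge\tfrac12\|\delta\|_1-2A-2t_S.\qquad\square$$

Write $m:=\|\widehat\delta\|_1$, $d:=d_n(\widehat\delta)$ and $B:=\|\widehat\beta^{\rm L}_\rho\|_1-\|\beta^0\|_1$. Suppose that $W\succeq I/C_1$ and that, for some decomposition $\xi=\xi_1+\xi_2$,

$$\sqrt{\psi(S)}\max_k\|\Delta_k\|\le\tfrac14,\qquad8\|\widehat\Sigma'W\xi_2\|_\infty\le\rho. \tag{14}$$

Put $V:=\xi_1'W\xi_1$. Comparing the objective (1) at its minimizer and at $\beta^0$ gives

$$d+\rho B\le2\xi'W\widehat\Sigma\widehat\delta\le2\sqrt{Vd}+\rho m/4\le d/2+2V+\rho m/4.$$

By (14), $\sqrt{\psi(S)}\|\Sigma\widehat\delta\|\le\sqrt{C_1\psi(S)d}+m/4$. Lemma 15 therefore yields

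$$\begin{aligned}\rho m&\le2\rho B+4\rho t_S+4\rho\sqrt{C_1\psi(S)d}\\&\le(4V+\rho m/2-d)+4\rho t_S+\big(d/2+8C_1\rho^2\psi(S)\big).\end{aligned}$$

Rearranging,

$$d+\rho m\le8\rho t_S+16C_1\rho^2\psi(S)+8V. \tag{15}$$

For part (a), take $\xi_1=\xi$ and $\xi_2=0$. Assumption 1 gives (14) and $V\le C_1\|\xi\|^2$ w.p.a.1, which proves (8). Also $\mathbb E\|\xi\|^2=n^{-1}\sum_l\mathbb E[z_{il}^2\epsilon_i^2]\le C_0^2L/n$. The rate follows by Markov's inequality.

For part (b), take $C_1=1$, $\xi_1=P\xi$ and $\xi_2=P^\perp\xi$. The quantities $\xi$ and $\Delta$ are averages of their half-sample versions. Lemma 5(a)–(c) thus gives

$$\max_k\|\Delta_k\|^2\le C\,\frac{T+\omega_1\ell}{n},\qquad\|\widehat\Sigma'\xi_2\|_\infty\le C\sigma\Big(\sqrt{\frac{\Lambda_\tau}{\tau n}}+\frac Tn\Big),\qquad V\le\frac{C\sigma^2u\Lambda_\tau}{n}.$$

With suitable constants in the statement, (14) holds whenever $\psi(S)\le\tau$, and $8V\le\rho^2\tau$. The claim follows from (15). □

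### A.4. Proof of Theorem 8

Work on $\mathcal E_u$. Fix an admissible $\tau$ and the projection $P$ of Lemma 5.

*Step 1: the Gram matrix.* We compare $\widehat G$ with $B'B$, where $B:=\Sigma+P\Delta$ absorbs the leading part of the sampling error. Expanding both matrices gives

$$\widehat G-B'B=\Sigma'P^\perp\Delta+\Delta'P^\perp\Sigma-\Delta'P\Delta+\tfrac12\big(\Delta^{(1)\prime}\Delta^{(2)}+\Delta^{(2)\prime}\Delta^{(1)}\big).$$

Hence $\|\widehat G-B'B\|_\infty\le\eta$, where

$$\eta:=2\|\Sigma'P^\perp\Delta\|_\infty+\max_k\|P\Delta_k\|^2+\|\Delta^{(1)\prime}\Delta^{(2)}\|_\infty.$$

By Lemma 5, $\tau\eta\le C(R(\tau)+R(\tau)^2+\tau\omega_1\ell/n)$. Choose $c_2$ so that (9) implies $\tau\eta\le1/1600$.

Since $B'B\succeq0$, the definition of $\widetilde G$ gives $\|\widetilde G-\widehat G\|_\infty\le\eta$, and so $\|\widetilde G-B'B\|_\infty\le2\eta$. For every $\delta$ we then have

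$$\|B\delta\|\le\|\widetilde G^{1/2}\delta\|+\sqrt{2\eta}\,\|\delta\|_1,\qquad\|P\Delta\delta\|\le\sqrt\eta\,\|\delta\|_1.$$

As $(1+\sqrt2)/40<1/16$, it follows that

$$\sqrt\tau\|\Sigma\delta\|\le\sqrt\tau\|\widetilde G^{1/2}\delta\|+\|\delta\|_1/16. \tag{16}$$

*Step 2: the score at the true parameter.* We have

$$U(\beta^0)=\Sigma'P\xi+\Sigma'P^\perp\xi+\tfrac12\big(\Delta^{(1)\prime}\xi^{(2)}+\Delta^{(2)\prime}\xi^{(1)}\big).$$

By (16), every $\delta$ in the maximum in (2) satisfies $\|\Sigma\delta\|\le2\sqrt\tau$. Writing $N_0:=N_\tau(U(\beta^0))$, Lemma 5 gives

$$N_0\le2\sqrt\tau\|P\xi\|+\tau\|\Sigma'P^\perp\xi\|_\infty+\tau\max_h\|\Delta^{(h)\prime}\xi^{(3-h)}\|_\infty\le C_2\sigma\sqrt u\,R(\tau). \tag{17}$$

This fixes $C_2$.

*Step 3: a bound for arbitrary $\beta$.* Put $\delta:=\beta-\beta^0$, $m:=\|\delta\|_1$ and $p:=\sqrt\tau\|\widetilde G^{1/2}\delta\|$. Put also $N_1:=N_\tau(U(\beta))$ and $N:=N_0+N_1$. Then $N_\tau(\widehat G\delta)\le N$. If $\delta\ne0$, the vector $\tau\delta/(p\vee m)$ is feasible in the maximum in (2). Therefore

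$$p^2\le\tau\delta'\widehat G\delta+\tau\eta m^2\le N(p\vee m)+m^2/1600.$$

If $p\ge m$, this gives $p\le N+m/40$. If $p<m$, it gives $p\le\sqrt{Nm}+m/40\le2N+m/8+m/40$. In both cases (16) implies

$$\sqrt\tau\|\Sigma\delta\|\le2N+m/4. \tag{18}$$

By Lemma 15, for every $S$ with $\psi(S)\le\tau$,

$$m\le2(\|\beta\|_1-\|\beta^0\|_1)+4t_S+8(N_0+N_1). \tag{19}$$

*Step 4: the two estimators.* For $\beta=\widehat\beta_\tau$, optimality in (3) gives $\|\beta\|_1-\|\beta^0\|_1\le5(N_0-N_1)$. Then (19) yields $m+2N_1\le4t_S+18N_0$, and (18) yields $\sqrt\tau\|\Sigma\delta\|\le4t_S+20N_0$. Together with (17), this proves part (a).

In part (b), (17) shows that $\beta^0$ is feasible in (4). Hence $\|\check\beta\|_1\le\|\beta^0\|_1$, and $N_0+N_1\le2\nu_\tau$ for each $\tau\in\mathcal T$. The claim follows from (19). □

### A.5. Proof of Corollary 10

For a fixed $A\succeq0$, diagonalization and Minkowski's inequality give $\mathbb E[(z_i'Az_i)^2]\le C(\operatorname{tr}A\Omega)^2$. By Chebyshev's inequality, $\operatorname{tr}(A\widehat\Omega)$ is within a factor of two of $\operatorname{tr}(A\Omega)$ with probability at least $1-C/n$. The same holds in each half.

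Apply this with $A=\Omega$ in the first half, and then conditionally with $A=\widehat\Omega^{(1)}$ in the second. We obtain $F/2\le\widehat F\le2F$.

Next let $P$ project onto the first $r$ eigenvectors of $\Omega$. We have $\sum_{j\le r}\widehat\omega_j\ge\operatorname{tr}(P\widehat\Omega)$ and $\widehat\Omega\preceq2P\widehat\Omega P+2P^\perp\widehat\Omega P^\perp$. Use the Chebyshev bound with $A=P$, and the last inequality listed in Section A.1 for the vectors $P^\perp z_i$. With probability at least $1-C/n$,

$$\tfrac12\sum_{j\le r}\omega_j\le\sum_{j\le r}\widehat\omega_j\le4\sum_{j\le r}\omega_j+Cr\Big(\omega_{r+1}+\frac Tn\Big)\le C\Big(\sum_{j\le r}\omega_j+\frac{rT}{n}\Big).$$

Take a union bound over $r=1$ and the $O(\log n)$ values $\bar r=L\wedge\lceil\tau D\ell\rceil$ on the grid.

On the grid $\tau D\ge1$. Together with $D\le\kappa\omega_L$, this gives $r(\tau)\le\bar r\le2\kappa r(\tau)$, $\bar r\le2\tau D\ell$ and $DT\le\kappa F^2$. Both $\tau\bar rT/n^2$ and $\tau\ell T/n^2$ are therefore at most $2\kappa R(\tau)^2$. At every grid point it follows that

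$$\tfrac12R(\tau)\le\widehat R(\tau)\le CR(\tau),\qquad\frac{\tau\omega_1\ell}{2n}\le\frac{\tau\widehat\omega_1\ell}{n}\le C\Big(\frac{\tau\omega_1\ell}{n}+R(\tau)^2\Big).$$

The lower bounds verify the hypotheses of Theorem 8(b).

For a set $S$ in the statement and small $c$, we have $1\le D\psi(S)\le n/2$. Some grid point $\tau$ thus lies in $[\psi(S),2\psi(S)]$, and $R(\tau)\le2R(\psi(S))$. For small $c$, the upper bounds show that $\tau\in\mathcal T$ and $\nu_\tau\le C\sigma\sqrt u\,R(\psi(S))$. Theorem 8(b) completes the proof. □

### A.6. Proof of Theorem 11

Rescaling $y_i$ and rotating $z_i$, we may assume that $\sigma=1$ and $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_L)$. All constants in this proof are absolute, and $\mathbf e_k$ denotes a coordinate vector. We turn an estimator into a guess by choosing the nearest hypothesis in $l_1$. A wrong guess then implies an error of at least half the separation between hypotheses.

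Given $\Sigma$ with $\max_k\Sigma_k'\Omega^{-1}\Sigma_k\le1$ and $\beta$ with $\|\beta\|\le1/2$, consider

$$x=\Sigma'\Omega^{-1}z+v,\qquad y=\beta'\Sigma'\Omega^{-1}z+v_0. \tag{20}$$

Here $z\sim N(0,\Omega)$, $v_k\sim N(0,1-\Sigma_k'\Omega^{-1}\Sigma_k)$ for $1\le k\le K$, and $v_0\sim N(0,1/2)$ are mutually independent. Then $\mathbb E[zx']=\Sigma$ and $\mathbb E[x_k^2]=1$. The error $\epsilon=v_0-v'\beta$ is independent of $z$, and its variance lies in $[1/2,3/4]$.

**Proof of Part (a).** Put $\theta:=1/(\psi\omega_1)\le1/2$. Under hypothesis $k\le K$, use (20) with $\beta=\mathbf e_k/2$, $\Sigma_k=\psi^{-1/2}\mathbf e_1$, and all other columns zero. Then $\psi(\{k\})=\psi$, so the model belongs to $\mathcal P$. Its divergence from the model with $\Sigma=0$ is

$$n\big(-\tfrac12\log(1-\theta)+\theta/4\big)\le2n\theta\le\ell/10.$$

The hypotheses are at $l_1$ distance one from each other, and Lemma 14 applies. □

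**Proof of Part (b).** Let $\Sigma_1=\psi^{-1/2}\mathbf e_1$, with the other columns zero. Take $\beta=\pm\gamma\mathbf e_1$, where $\gamma=\frac14\min\{1,\sqrt{\psi\omega_1/n}\}$. The divergence from the model with $\beta=0$ is $n\gamma^2\theta\le1/16<\frac1{10}\log2$. Lemma 14 applies again. □

**Proof of Part (c).** Write $r:=r(\psi)$ and $\Lambda:=\Lambda_\psi$. Steps 1–3 treat the first term of $R(\psi)$, and Steps 4–6 treat the second.

*Step 1: blocks of eigenvalues.* Put $D':=D\wedge\omega_r$, $\mu:=\psi D'$ and $q:=\lceil\ell\rceil$. By (10), $\mu\ge64\log(e\ell)$. The minimality of $r$ gives $r\le1+\mu\ell\le2\mu\ell$.

Cut the positive integers into consecutive blocks of sizes $q_b:=2^{b-1}\wedge q$. The number $M$ of blocks contained in $\{1,\dots,r\}$ satisfies

$$1\le M\le\lceil\log_2q\rceil+r/q\le3\mu.$$

For $b\le M$, let $w_b$ be $q_b$ times the smallest eigenvalue in block $b$. Block 1 contributes $w_1$ to $\Lambda$. Since $q_{b+1}\le2q_b$, block $b+1$ contributes at most $2w_b$. Hence $\Lambda\le3\sum_{b\le M}w_b$.

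Keep the $M\wedge\lfloor\mu/8\rfloor$ blocks with the largest $w_b$. They are at least a fraction $1/48$ of the $M$ blocks. From now on $b$ runs over the kept blocks, and

$$\bar w:=\sum_bw_b\ge\Lambda/144.$$

*Step 2: the matrix $\Sigma$.* On the coordinates of block $b$ there exist $N_b:=\lfloor e^{q_b/144}\rfloor$ unit vectors whose pairwise inner products are at most $1/6$ in absolute value. Indeed, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability by $N_b(N_b-1)e^{-q_b/72}<1$.

Multiply these vectors by $\alpha_b$, where

$$\alpha_b^{-2}:=\frac{\psi w_b}{8\bar w}+\frac1{D'},$$

and use them as a group of columns of $\Sigma$. This takes at most $re^{q/144}\le K^{9/10}(eK)^{1/144}\le K$ columns. Set the remaining columns to zero. Since $\alpha_b^2\le D'$, we have $\|\Sigma_k\|^2\le D$ and $\Sigma_k'\Omega^{-1}\Sigma_k\le1$. Also $\sum_b\alpha_b^{-2}\le\psi/4$.

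Let $S$ contain one column from each group, and suppose that $\|\delta_{S^c}\|_1\le3\|\delta_S\|_1$. Let $(\Sigma\delta)_b$ be the part of $\Sigma\delta$ in block $b$. Take its inner product with the unit vector of the chosen column, sum over $b$, and apply the Cauchy–Schwarz inequality:

$$\tfrac12\|\delta_S\|_1\le\|\delta_S\|_1-\tfrac16\|\delta_{S^c}\|_1\le\sum_b\alpha_b^{-1}\|(\Sigma\delta)_b\|\le\tfrac12\sqrt\psi\,\|\Sigma\delta\|.$$

Thus $\psi(S)\le\psi$.

*Step 3: testing within blocks.* Put $\gamma_b:=\vartheta\alpha_b^{-1}\sqrt{w_b/n}$ and $\Gamma:=\sum_b\gamma_b$. Here $\vartheta$ is the largest number in $(0,1/40]$ for which $\Gamma\le1/2$. The definition of $\alpha_b$ gives $\Gamma\ge\vartheta\sqrt{\psi\bar w/(8n)}$. Hence

$$\Gamma\ge c\min\{1,\sqrt{\psi\Lambda/n}\}.$$

Independently in each group, choose a column and a sign uniformly at random. Give that column the coefficient $\pm\gamma_b$, and set all other coefficients to zero. Every resulting model (20) belongs to $\mathcal P$.

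Condition on the choices outside group $b$. There remain $2N_b\ge e^{q_b/144}$ hypotheses, at mutual distance $2\gamma_b$. The divergence of each from the model with zero coefficients in group $b$ is

$$n\gamma_b^2\,\Sigma_k'\Omega^{-1}\Sigma_k\le n\gamma_b^2\alpha_b^2q_b/w_b=\vartheta^2q_b\le\tfrac1{10}\log(2N_b).$$

By Lemma 14, the guess based on the estimated coefficients of group $b$ is wrong with probability at least $1/4$.

Let $Y$ be the sum of $\gamma_b$ over the wrongly guessed groups. Then $\|\bar\beta-\beta\|_1\ge Y$, $Y\le\Gamma$ and $\mathbb EY\ge\Gamma/4$. It follows that $\mathbb P(Y\ge\Gamma/8)\ge1/7$. So the error $c\min\{1,\sqrt{\psi\Lambda/n}\}$ is unavoidable.

*Step 4: reduction to the remaining eigenvalues.* By part (a), we may assume that $\psi\omega_1\ell<20n$. Put $F_0^2:=\sum_{j>r}\omega_j^2$. Then

$$F^2\le\omega_1\Lambda+F_0^2,\qquad\psi\sqrt{\omega_1\Lambda\ell}/n\le\sqrt{20\psi\Lambda/n}.$$

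Therefore $R(\psi)\le C\sqrt{\psi\Lambda/n}+\psi F_0\sqrt\ell/n$.

Let $A$ be a large absolute constant, fixed in Step 5. If $F_0^2\le A\ell\omega_{r+1}^2$, then $F_0^2\le A\omega_1\Lambda$ by (7), and Step 3 finishes the proof. Assume therefore that $F_0^2>A\ell\omega_{r+1}^2$. It suffices to show that

$$\gamma:=\min\{1,\ \psi F_0\sqrt\ell/(102n)\}$$

is unavoidable.

*Step 5: a random first stage.* We integrate out Gaussian first-stage coefficients, as in the random-effects model of Chamberlain and Imbens (2004). Belloni et al. (2017) use a Gaussian latent design for a related lower bound.

Let the $L\times K$ matrix $\Pi$ have its first $r$ rows equal to zero and its other entries i.i.d. $N(0,\theta_0)$, where $\theta_0:=8/(\psi F_0^2)$. Put

$$\bar m:=\theta_0\sum_{j>r}\omega_j\le\frac{8}{\psi\omega_L}\le\frac18,\qquad H_\beta:=\begin{pmatrix}I_K&\beta\\ \beta'&\|\beta\|^2\end{pmatrix}.$$

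Under hypothesis $k\le K$, let $\beta=\gamma\mathbf e_k$ and

$$x=\Pi'z+v,\qquad y=\beta'\Pi'z+v_0,\qquad(v',v_0)'\sim N\big(0,\tfrac12I-\bar mH_\beta\big),$$

with $(v,v_0)$, $z$ and $\Pi$ independent. The covariance matrix is positive definite because $\|H_\beta\|\le2$. Given $\Pi$, we have $\Sigma=\Omega\Pi$. The error $\epsilon=v_0-v'\beta$ is independent of $z$ and has variance $(1+\gamma^2)/2\le1$.

Call $\Pi$ *good* if $\|\Sigma'\Sigma-(8/\psi)I\|_\infty\le1/\psi$. Each entry of this difference has the form $\theta_0\sum_{j>r}\omega_j^2X_j$, where the $X_j$ are independent centered squares or products of standard normals. Bernstein's inequality and a union bound give

$$\mathbb P(\Pi\text{ is not good})\le2K^2\exp(-cF_0^2/\omega_{r+1}^2)\le2K^{2-cA}\le1/8$$

for large $A$.

For good $\Pi$, we have $\|\Sigma_j\|^2\le9/\psi\le D$ and $\mathbb E[x_j^2\mid\Pi]\le9/(\psi\omega_L)+1/2\le1$. On the cone for $S=\{k\}$,

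$$\frac{(7-3)|\delta_k|}{\psi}\le|\Sigma_k'\Sigma\delta|\le\frac3{\sqrt\psi}\|\Sigma\delta\|,$$

so $\psi(\{k\})\le\psi$. Every good $\Pi$ thus gives a model in $\mathcal P$ under each hypothesis.

*Step 6: the divergence.* Let $\mathbb P_\beta$ be the law of the sample after integrating out $\Pi$, and define $\mathbb P_0$ in the same way with $\beta=0$. Let $Z_0$ be the $n\times(L-r)$ matrix of the last $L-r$ instruments, and put

$$\Xi:=2(\theta_0Z_0Z_0'-\bar mI_n).$$

Given the instruments, the stacked vectors $\sqrt2(x_i',y_i)'$ are centered Gaussian with covariance $I+\Xi\otimes H_\beta$. Rotating by the eigenvectors of $\Xi$ produces independent $N(0,I+a_iH_\beta)$ vectors. Here the $a_i$ are the eigenvalues of $\Xi$, and $a_i\ge-2\bar m\ge-1/4$.

For $a\ge-1/4$, a Schur complement calculation gives

$$\mathrm{KL}\big(N(0,I+aH_\beta)\,\|\,N(0,I+aH_0)\big)=\frac12\Big[a\gamma^2-\log\Big(1+\frac{a\gamma^2}{1+a}\Big)\Big].$$

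Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, this is at most

$$\frac12\Big[\frac{a^2\gamma^2}{1+a}+\frac{a^2\gamma^4}{(1+a)^2}\Big]\le2a^2\gamma^2.$$

The entries of $\Xi$ are centered. Their variance is $4\theta_0^2F_0^2$ off the diagonal and $8\theta_0^2F_0^2$ on it. Hence $\mathbb E\sum_ia_i^2=4n(n+1)\theta_0^2F_0^2$. The instruments have the same law under all hypotheses, so

$$\mathrm{KL}(\mathbb P_\beta\|\mathbb P_0)\le16n^2\gamma^2\theta_0^2F_0^2=\frac{1024\,n^2\gamma^2}{\psi^2F_0^2}\le\frac{\ell}{10}.$$

The $K$ hypotheses are at distance $2\gamma$ from each other. By Lemma 14, the error is at least $\gamma$ with probability at least $1/4$, averaged over $k$ and $\Pi$. Discarding the $\Pi$ that are not good removes at most $1/8$. For some $k$ and some good $\Pi$, the probability is therefore at least $1/8$, and $\gamma$ is unavoidable. □

## REFERENCES

Angrist, J. D., Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13:225–235.

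Belloni, A., Chernozhukov, V., Chetverikov, D., Hansen, C., Kato, K. (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.

Belloni, A., Chernozhukov, V., Wang, L. (2011). Square-root lasso: Pivotal recovery of sparse signals via conic programming. *Biometrika* 98:791–806.

Belloni, A., Hansen, C., Newey, W. (2022). High-dimensional linear models with many endogenous variables. *Journal of Econometrics* 228:4–26.

Belloni, A., Rosenbaum, M., Tsybakov, A. B. (2017). Linear and conic programming estimators in high dimensional errors-in-variables models. *Journal of the Royal Statistical Society, Series B* 79:939–956.

Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bühlmann, P., van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Candès, E., Romberg, J., Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Communications on Pure and Applied Mathematics* 59:1207–1223.

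Candès, E., Tao, T. (2007). The Dantzig selector: Statistical estimation when p is much larger than n. *Annals of Statistics* 35:2313–2351.

Caner, M. (2009). Lasso-type GMM estimator. *Econometric Theory* 25:270–290.

Caner, M., Kock, A. B. (2018). High dimensional linear GMM. arXiv:1811.08779.

Chamberlain, G., Imbens, G. (2004). Random effects estimators with many instrumental variables. *Econometrica* 72:295–306.

Dalalyan, A. S., Hebiri, M., Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* 23:552–581.

Datta, A., Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* 45:2400–2426.

Gautier, E., Rose, C., Tsybakov, A. B. (2018). High-dimensional instrumental variables regression and confidence sets. arXiv:1105.2454, first version 2011.

Gold, D., Lederer, J., Tao, J. (2020). Inference for high-dimensional instrumental variables regression. *Journal of Econometrics* 217:79–111.

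Hsu, D., Kakade, S. M., Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17(52):1–6.

Koltchinskii, V., Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23:110–133.

Mikusheva, A., Sun, L. (2022). Inference with many weak instruments. *Review of Economic Studies* 89:2663–2686.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Annals of Probability* 7:745–789.

Petersen, H. B., Jung, P. (2020). Robust instance-optimal recovery of sparse signals at unknown noise levels. arXiv:2008.08385.

Rudelson, M., Zhou, S. (2017). Errors-in-variables models with dependent measurements. *Electronic Journal of Statistics* 11:1699–1797.

Schur, F., Pfister, N., Ding, P., Mukherjee, S., Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: Is causal inference possible? arXiv:2601.15254.

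Shi, Z. (2016). Estimation of sparse structural parameters with many endogenous variables. *Econometric Reviews* 35:1582–1608.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhu, Y. (2018). Sparse linear models and $l_1$-regularized 2SLS with high-dimensional endogenous regressors and instruments. *Journal of Econometrics* 202:196–213.
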